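# Iteration-Limited Capacity of Coded Large Unitarily Invariant Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the capacity of a large unitarily invariant system (LUIS) whose receiver may apply the adjoint of the Haar factor to only $T$ vectors, and the factor itself to a bounded number of vectors. All other computation is free. The spectrum is bounded and convergent, and each codeword occupies one use of the system. For every finite constellation, and under a power constraint, this capacity is a single-letter area. It is achieved by superposition coding with $T$ iterations of orthogonal approximate message passing (OAMP). Neither state evolution nor the replica method is assumed. Under a power constraint, the gap to the Shannon capacity is $(L^2+o(1))/(2T)$ with an explicit $L$. For a finite input distribution and a non-flat spectrum, the gap to the replica constrained capacity is at least of order $1/T$. We also find the best rate at which one power-limited code serves finitely many spectra with a bounded number of products. It can be an arbitrarily small fraction of their common capacity.

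## I. Introduction

Let a codeword $x\in\mathbb C^N$ be received as
$$y=Ax+n,\qquad A=U^{\rm H}\Sigma V,\tag{1}$$
where $n$ is Gaussian noise and $V$ is Haar distributed. This LUIS models multi-antenna channels and randomly precoded transmission [1], [5].

Liu, Liang and Ping [1] describe the OAMP receiver [2]–[4] for (1) by an area chart. One area is the rate of a cascading receiver, which detects first and then decodes once. A larger area is the replica constrained capacity. They show that joint detection and decoding reaches the larger area if the coded state evolution (SE) is valid, the uncoded fixed point is unique, and the code matches the detector's transfer curve. The number of iterations is unlimited. The recent treatment in [5] rests on similar assumptions.

This paper asks what happens between these two areas. **What is the largest rate that any code and any receiver can attain with the matrix operations of $T$ OAMP iterations?**

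We charge only for products with $V$ and $V^{\rm H}$. The receiver may keep all its messages, search the whole codebook and process the singular values freely. Under a power constraint the answer is
$$C_T=\max_{1=p_0\ge p_1\ge\dots\ge p_T=0}\ \sum_{t=0}^{T-1}-\log {\rm E}\,\frac{1+p_{t+1}\lambda}{1+p_t\lambda},\tag{2}$$
where $\lambda$ follows the limiting spectrum of $snr\,A^{\rm H}A$. Exchanging the logarithm and the expectation gives the Shannon capacity ${\rm E}\log(1+\lambda)$. We also obtain a formula for every finite constellation. OAMP is optimal for each $T$ in both cases.

Khandekar and McEliece [7] conjectured that a gap $\epsilon$ to capacity costs order $1/\epsilon$ decoding iterations. Sason and Wiechman [8] proved such lower bounds for graph-code ensembles under message passing on the erasure channel. Optimality of AMP-type algorithms among first-order methods is known in several estimation problems with independent signal entries [9], [10]. Our converse covers arbitrary codebooks and arbitrary processing between products, and it matches an achievable rate.

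Layered codes for iterative linear detection appear in [6]. We also use Haar conditioning as in [3], [4], a single-letter argument in the style of [13], and a Gaussian version of the blowing-up method [14].

## II. System Model and Preliminaries

Since $U$ and $\Sigma$ may be used freely, we reduce (1) to
$$y=\Lambda^{1/2}Vx+n,\qquad n\sim\mathcal{CN}(0,I_N),\tag{3}$$
where the diagonal matrix $\Lambda$ contains the eigenvalues of $snr\,A^{\rm H}A$. Rates are in nats per input symbol.

**Assumption 1.** The Haar matrix $V$ is independent of everything else and unknown to the encoder. The eigenvalues lie in a fixed interval $[0,b]$. Their empirical law converges to a law $\mu$ with mean $\bar\lambda>0$.

We consider two code constraints, each implying $\|x\|^2\le BN$.

- *Finite constellation:* $x\in\mathcal S^N$, with $B=\max_{s\in\mathcal S}|s|^2$.
- *Power constraint:* $\|x\|^2\le N$, with $B=1$.

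A *$T$-receiver* knows $y$, $\Lambda$ and the codebook. It accesses $V$ only through adaptively chosen products: at most $T$ *adjoint* products $V^{\rm H}u$ and at most $K$ *forward* products $Vq$. Here $K$ is any constant independent of $N$. Products are exact, and all other processing is unrestricted. A detector that inverts a matrix built from $V$ and symbol-dependent variances is outside this class.

Let $C_T(\mathcal S)$ and $C_T({\rm Gau})$ be the suprema of the rates at which $T$-receivers attain vanishing average error probability, under the two constraints.

For $\lambda\sim\mu$ and $p\ge0$, define
$$g(p)={\rm E}\frac{\lambda}{1+p\lambda},\qquad \sigma^2(p)={\rm Var}\frac{\lambda}{1+p\lambda},\qquad \gamma(p)=\frac{g(p)}{{\rm E}(1+p\lambda)^{-1}}.$$
The function $\gamma$ is the transfer function $\gamma_{\rm SE}$ of [1]. Direct calculation gives
$$g=\frac{\gamma}{1+p\gamma},\qquad {\rm E}\frac1{\lambda+1/p}=\frac1{\gamma+1/p},\qquad \gamma'=-\sigma^2(1+p\gamma)^2.\tag{4}$$
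Thus $\gamma$ is nonincreasing and Lipschitz on $[0,B]$, with $\gamma(0)=\bar\lambda$. The Gaussian capacity is $C_{\rm Gau}=\int_0^1g(p)\,dp$.

The *MMSE curve* of a code is $m(\rho)=N^{-1}{\rm mmse}\{x\mid\sqrt\rho\,x+Z\}$, where $x$ is uniform on the code and $Z$ is standard complex Gaussian. The I-MMSE identity [11] states that $I(x;\sqrt\rho\,x+Z)=N\int_0^\rho m$.

Estimating the residual linearly from one further observation gives
$$m(\rho+\tau)\le \frac{m(\rho)}{1+\tau m(\rho)},\tag{5}$$
as in the single-crossing property [12]. Hence the *extrinsic variance* $m(\rho)/(1-\rho m(\rho))$ is nonincreasing and lies in $[0,B]$. These facts also hold with side information.

## III. OAMP with a Layered Code

Take a Markov chain $W_0-W_1-\dots-W_{T-1}-W_T=X$. Assume that $X$ is finite-valued or that the chain is jointly proper Gaussian. Put $M_t(\rho)={\rm mmse}\{X\mid\sqrt\rho X+Z,W_t\}$ and define
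$$\rho_0=0,\qquad v_t=M_t(\rho_t),\qquad p_t=\frac{v_t}{1-\rho_tv_t},\qquad \rho_{t+1}=\gamma(p_t).\tag{6}$$
By (5) and induction, $p_t$ is nonincreasing and $\rho_t$ is nondecreasing. The area of the chain is
$$R(W)=\sum_{t=0}^{T-1}\int_{\rho_t}^{\rho_{t+1}}M_t(\rho)\,d\rho .\tag{7}$$
If some $v_t$ vanishes, the remaining terms vanish and we end the chain there.

Generate a superposition code as follows. Draw one common IID sequence $w_0$. Draw the children $w_{t+1}$ of each $w_t$ independently and symbolwise from $P_{W_{t+1}|W_t}$. Transmit a leaf $x=w_T$.

The receiver starts from $h_0=0$. Once it knows $w_t$, it computes
$$\begin{aligned}
\hat x_{t,i}&={\rm E}\{X\mid \rho_tX+\sqrt{\rho_t}Z=h_{t,i},\ W_t=w_{t,i}\},\\
f_t&=V(\hat x_t/v_t-h_t),\\
h_{t+1}&=V^{\rm H}\big[(\rho_{t+1}+p_t^{-1})(\Lambda+p_t^{-1}I)^{-1}(\Lambda^{1/2}y+f_t)-f_t\big],
\end{aligned}\tag{8}$$
and then decodes $w_{t+1}$ from $h_{t+1}$. This is OAMP, with one product of each kind per iteration.

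**Lemma 1 (State Evolution).** If (8) is supplied with the true sequences $w_t$, then $h_t=\rho_tx+\tilde d_t+o(\sqrt N)$ in Euclidean norm and in probability. The vector $\tilde d_t$ has IID $\mathcal{CN}(0,\rho_t)$ entries and is independent of $(w_0,\dots,w_T)$.

*Proof.* See Appendix A. ∎

**Lemma 2 (Achievable Rate).** The receiver (8) achieves every rate below $R(W)$.

*Proof.* Let $P_t(h|w)$ denote the density of $\rho_tX+\sqrt{\rho_t}Z$ given the indicated auxiliary variable. Test the children of $w_{t-1}$ with the statistic
$$\sum_i\log\frac{P_t(h_{t,i}|w_{t,i})}{P_t(h_{t,i}|w_{t-1,i})}.$$
The summand is uniformly Lipschitz in $h_{t,i}$ for finite $X$, and quadratic in the Gaussian case. By Lemma 1, the true child has statistic $N(I_t+o(1))$, where
$$I_t=I(W_t;\sqrt{\rho_t}X+Z\mid W_{t-1})=\int_0^{\rho_t}(M_{t-1}-M_t).$$

In the run supplied with the true layers, a false child is independent of $h_t$ given its parent. The exponential of its statistic therefore has mean one. Markov's inequality and a union bound permit any layer rate below $I_t$. A layer with $I_t=0$ is given a single child.

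The actual run agrees with the supplied run until its first error. Finally, $\sum_{t=1}^TI_t=R(W)$ because $M_T=0$. ∎

## IV. Area Properties under $T$ Products

The next theorem shows that the OAMP recursion constrains every $T$-receiver.

**Theorem 1 (Staircase Condition).** Under Assumption 1, suppose that codes of rate $R$ with $\|x\|^2\le BN$ are decoded by $T$-receivers with vanishing error probability. For every $\epsilon>0$ and all large $N$, there are a subcode and numbers $B\ge p_0\ge\dots\ge p_T=0$ with the following property. Put $\rho_0=0$ and $\rho_{t+1}=\gamma(p_t)$. The MMSE curve $m$ of the subcode satisfies
$$R\le\int_0^bm+\epsilon,\qquad m(\rho)\le\frac{p_t}{1+p_t\rho}+\epsilon\quad(\rho\ge\rho_t+\epsilon,\ 0\le t\le T).\tag{9}$$
If the same codes are decodable for finitely many spectra, one subcode serves all of them, with the $p_t$ depending on the spectrum.

*Proof.* See Appendix B. ∎

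Condition (9) places $m$ below a staircase of hyperbolic arcs. This staircase has the following properties.

- By summation by parts and the definition of $\gamma$, its area is
$$S=\sum_{t<T}\int_{\rho_t}^{\rho_{t+1}}\frac{p_t\,d\rho}{1+p_t\rho}=\sum_{t<T}\log\frac{1+p_t\rho_{t+1}}{1+p_{t+1}\rho_{t+1}}=-\sum_{t<T}\log{\rm E}\,\xi_t,\tag{10}$$
where $\xi_t=(1+p_{t+1}\lambda)/(1+p_t\lambda)$.
- The area $S$ is nondecreasing in $p_0$.
- The difference $\int_0^{p_0}g-S$ equals the sum of Jensen gaps $\sum_t(\log{\rm E}\xi_t-{\rm E}\log\xi_t)$.

Let $D_T(p)$ be the minimum of this difference over staircases with $p_0=p$.

**Lemma 3 (Staircase Loss).** For each $p>0$,
$$\lim_{T\to\infty}T\,D_T(p)=\tfrac12L(p)^2,\qquad L(p)=\int_0^p\sigma(u)\,du.$$
The limit is positive unless $\mu$ is a point mass.

*Proof.* For a point mass both sides vanish. Otherwise $\sigma$ is continuous and positive on $[0,p]$.

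With $\Delta_t=p_t-p_{t+1}$, we have $\xi_t=1-\Delta_t\lambda/(1+p_t\lambda)\in(0,1]$. By Taylor's theorem, the $t$th Jensen gap lies between $\frac12\Delta_t^2\sigma^2(p_t)$ and $(1+O(\Delta_t))$ times this quantity.

Intervals with equal integrals of $\sigma$ give the upper bound. The lower estimate then forces the mesh of an optimal partition to tend to zero. Its loss is therefore $\frac12(1+o(1))\sum_t(\int_{p_{t+1}}^{p_t}\sigma)^2$, and the Cauchy–Schwarz inequality gives the lower bound. ∎

## V. Achievable Rates in Coded LUIS

Assumption 1 is in force throughout this section.

### A. Capacity with $T$ Iterations

**Theorem 2 (Iteration-Limited Capacity).** For every $T\ge1$:

1. $C_T(\mathcal S)=\sup R(W)$, over all chains with $X\in\mathcal S$.
2. $C_T({\rm Gau})$ is given by (2).

In both cases, $T$ iterations of OAMP achieve every smaller rate.

*Proof.* Achievability in part 1 is Lemma 2. For part 2, use a Gaussian chain with conditional variances $p_t$, so that $M_t=p_t/(1+p_t\rho)$. A slight reduction of the power, followed by expurgation, enforces the power constraint. The converse in part 2 follows by integrating (9) and using (10).

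For the converse in part 1, take the subcode and the numbers $p_t,\rho_t$ of Theorem 1. Choose a uniform coordinate $i$ and put $X=x_i$. Let $W_t$ consist of $i$ and Gaussian observations of all other coordinates at SNR $\rho_t+\epsilon$. Couple these observations so that they are successively degraded. Then the $W_t$ form a Markov chain, and
$$m(\rho)\le M_t(\rho)\quad\text{for }\rho\ge\rho_t+\epsilon,\tag{11}$$
with equality at $\rho_t+\epsilon$.

Let $p'_t,\rho'_t$ be the values that (6) assigns to this chain. Since $X$ is bounded, $M_t$ is Lipschitz with a constant depending only on $B$. The extrinsic variance of $M_t$ is thus uniformly Lipschitz on bounded intervals, and it is nonincreasing.

By (9), this variance is at most $p_t+O(\epsilon)$ at $\rho_t+\epsilon$. Consequently $\rho'_t\ge\rho_t-O(\epsilon)$ implies $p'_t\le p_t+O(\epsilon)$, and hence $\rho'_{t+1}\ge\rho_{t+1}-O(\epsilon)$. By induction this holds for all $t$.

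Now integrate (11) over the intervals $[\rho'_t,\rho'_{t+1}]$, and use (9) with $t=T$ beyond $\rho'_T$. This gives $R\le R(W)+O(\epsilon)$. ∎

### B. Gap to Capacity

Let $P_X$ be a nondegenerate distribution on $\mathcal S$, with scalar MMSE function ${\rm mmse}_X$. Take any fixed point of the uncoded SE:
$$v^*={\rm mmse}_X(\rho^*),\qquad p^*=\frac{v^*}{1-\rho^*v^*},\qquad \rho^*=\gamma(p^*).$$
The area formula of [1, Theorem 1] can be written as
$$C^{\rm Rep}=\int_0^{\rho^*}{\rm mmse}_X+\int_0^{p^*}g-\log(1+p^*\rho^*).\tag{12}$$
It is the replica constrained capacity when the fixed point is unique. We use (12) only as a definition.

**Theorem 3 (Gap to Capacity).**

1. As $T\to\infty$, $T\big(C_{\rm Gau}-C_T({\rm Gau})\big)\to L(1)^2/2$.
2. Suppose that the empirical distributions of the codewords in $\mathcal S^N$ tend uniformly to $P_X$. Every rate achieved by $T$-receivers is then at most
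$$C^{\rm Rep}-D_{T+1}(p^*)=C^{\rm Rep}-\frac{L(p^*)^2+o(1)}{2T}.$$
3. For every finite constellation, $\sup_{T'}C_{T'}(\mathcal S)-C_T(\mathcal S)\le B\bar\lambda/T$.

*Proof.* Part 1 follows from Theorem 2 and Lemma 3.

For part 2, symbolwise estimation gives $m\le{\rm mmse}_X+o(1)$ on $[0,\rho^*]$. Above $\rho^*$, apply (9) with $\tilde p_t=\min(p_t,p^*)$. A step changed by this replacement has an empty interval above $\rho^*$, so the bound remains valid.

Adding the arc $p^*/(1+p^*\rho)$ on $[0,\rho^*]$ produces a staircase with $T+1$ steps starting from $p^*$. Hence
$$\int_{\rho^*}^bm\le\int_0^{p^*}g-D_{T+1}(p^*)-\log(1+p^*\rho^*)+O(\epsilon).$$
Comparison with (12) proves part 2.

For part 3, take a chain of length $T'$. Let $M=M_t$ on $[\rho_t,\rho_{t+1})$ and $M=0$ beyond $\rho_{T'}$, so that $R(W)=\int M$. Put $\tau=\bar\lambda/T$ and fix one further observation $Y'=\sqrt\tau X+Z'$.

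We build a chain of length $T$, with SNRs $r_j$ given by (6). At stage $j$, choose $t$ with $\rho_t\le r_j+\tau<\rho_{t+1}$ and use the auxiliary variable $(W_t,Y')$. If no such $t$ exists, use $X$ and stop.

The new MMSE function is $M_t(\rho+\tau)$. By (5), its extrinsic variance at $r_j$ is at most $p_t$. Thus $r_{j+1}\ge\rho_{t+1}>r_j+\tau$. Since $\rho_{T'}\le\bar\lambda=T\tau$, the construction reaches $r_j+\tau\ge\rho_{T'}$ within $T$ stages.

On $[r_j,r_{j+1}]$ we have $M_t(\rho+\tau)\ge M(\rho+\tau)$. The new area is therefore at least $\int_\tau^\infty M\ge R(W)-B\tau$. ∎

The capacity $C_{\rm Gau}$ integrates the mean of $\lambda/(1+p\lambda)$ over $p$. The constant $L(1)$, which fixes the cost in iterations, integrates its standard deviation.

### C. One Code for Several Spectra

The encoder does not know $V$, but a matched code depends on $\mu$. Theorem 1 also gives the cost of not knowing $\mu$.

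**Theorem 4 (Common Rate).** Let $\mu_1,\dots,\mu_J$ satisfy Assumption 1. Consider power-limited codes that are decodable for every $\mu_j$ by $T$-receivers, for some finite $T$. The receiver may depend on $j$. The supremum of their rates is
$$\int_0^1\min_j g_j(p)\,dp.\tag{13}$$

*Proof.* Put $\gamma_{\min}=\min_j\gamma_j$. By (4), $\min_jg_j=\gamma_{\min}/(1+p\gamma_{\min})$.

For achievability, use Gaussian layers with rates approaching
$$\log\frac{1+p_t\gamma_{\min}(p_t)}{1+p_{t+1}\gamma_{\min}(p_t)}.$$
The proof of Lemma 2 applies to every $j$. The sum of these rates tends to (13) as the partition is refined.

For the converse, fix $p\in[0,1]$ and a spectrum attaining $\gamma_{\min}(p)$. The first $t$ with $p_t\le p$ has $\rho_t\le\gamma_{\min}(p)$. Thus $\tilde m=(m-\epsilon)_+$ satisfies $\tilde m(\rho)\le p/(1+p\rho)$ whenever $\rho\ge\gamma_{\min}(p)+\epsilon$. Since also $\tilde m\le1/(1+\rho)$,
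$$\int_0^b\tilde m=\int_0^1\!\!\int_0^b\mathbf 1\Big\{\frac p{1+p\rho}<\tilde m(\rho)\Big\}\frac{d\rho\,dp}{(1+p\rho)^2}\le\int_0^1\min_jg_j+\epsilon.$$
The first inequality in (9) completes the proof. ∎

An unrestricted receiver achieves $\min_j\int_0^1g_j$ with a Gaussian random code. For two spectra of equal capacity, the loss is therefore $\frac12\int_0^1|g_1-g_2|$. This is positive whenever the spectra differ, because $g$ is analytic and determines the moments of $\mu$.

## VI. Numeric Results

All values below come from closed formulas.

**Row-orthogonal matrices.** Let $\mu=(1-\alpha)\delta_0+\alpha\delta_a$, where $1/\alpha$ is the system load. Put $u_t=\log[(1+p_ta)/(1+p_{t+1}a)]$. The terms of (2) are $-\log(1-\alpha+\alpha e^{-u_t})$. They are concave in $u_t$, and $\sum_tu_t=\log(1+a)$. Equal steps are therefore optimal:
$$C_T({\rm Gau})=-T\log\!\big(1-\alpha+\alpha(1+a)^{-1/T}\big).$$
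For load $1.5$ and $snr=10$ dB, with ${\rm tr}\,A^{\rm H}A=N$, we have $a=15$ and obtain:

| $T$ | 1 | 2 | 4 | 8 | 16 | $\infty$ |
|---|---|---|---|---|---|---|
| $C_T$ (bits) | 1.415 | 2.000 | 2.340 | 2.507 | 2.588 | 2.667 |

**Overloaded systems.** In general ${\rm E}\xi_t\ge\mu(\{0\})$. For load $\beta>1$, every code considered here therefore satisfies
$$R\le T\log\frac{\beta}{\beta-1}$$
at every SNR. The preceding example attains this bound as $a\to\infty$.

**Two spectra.** Take a flat spectrum at $a_0=e^C-1$ and a row-orthogonal spectrum with $\alpha\log(1+a)=C$. Both have capacity $C$. Here $g_1\le a_0$ and $g_2\le\alpha/p$. For $\alpha\le a_0$, the common rate (13) is at most $\alpha(1+\log(a_0/\alpha))$, which tends to zero with $\alpha$.

## VII. Conclusion

With a fixed budget of Haar products, the capacity of a coded LUIS is a staircase area, and OAMP achieves it. Memory and unlimited decoding effort cannot remove the loss of order $1/T$ identified in Theorem 3.

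The results concern one codeword per Haar matrix and a number of products that stays bounded as $N$ grows. For finite constellations, we have not solved the optimization over auxiliary variables in closed form, and we do not claim that its limit in $T$ equals $C^{\rm Rep}$.

## Appendix A: Proof of Lemma 1

Put $s=1/p_t$, $d_t=h_t-\rho_tx$ and $e_t=(\hat x_t-x)/v_t-d_t$. Then (8) becomes
$$Vd_{t+1}=F_tVe_t+F'_tn,$$
$$F_t=(\rho_{t+1}+s)(\Lambda+sI)^{-1}-I,\qquad F'_t=(F_t+I)\Lambda^{1/2}.$$
By (4), ${\rm tr}\,F_t=o(N)$.

Call a family of vectors *Gaussian* if it is within $o(\sqrt N)$ of vectors with IID centered, proper, jointly Gaussian rows. We show inductively that the $d_j$ are Gaussian and independent of the layers, and that the $Ve_j$ are Gaussian and independent of $n$.

Suppose this holds for $d_1,\dots,d_t$ and $Ve_0,\dots,Ve_{t-1}$. The denoiser is Lipschitz, and its complex derivative is the posterior variance, whose mean is $v_t$. Gaussian integration by parts and the law of large numbers give
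$$d_j^{\rm H}e_t=o(N)\quad(j\le t),\qquad \|e_t\|^2/N\to s.$$
The normalized inner products among the $e_j$ also converge.

Subtract from $e_t$ its limiting linear regression on the earlier $e_j$. The remainder is asymptotically orthogonal to every vector on which $V$ has been revealed. On the orthogonal complement of those vectors, $V$ is conditionally Haar. The image of the remainder is thus a fresh Gaussian vector, up to $o(\sqrt N)$.

If the remainder is itself $o(\sqrt N)$, drop it without revealing its image. By Lipschitz continuity, later iterates change by only $o(\sqrt N)$. This convention keeps the limiting Gram matrix of the revealed vectors nonsingular. The claim follows for $Ve_t$.

Next, ${\rm tr}\,F_t=o(N)$ gives $e_j^{\rm H}d_{t+1}=o(N)$ for $j\le t$. Also, by (4),
$$\|d_{t+1}\|^2/N=\big(s\,{\rm tr}F_t^2+{\rm tr}F_t'^2\big)/N+o(1)\to\rho_{t+1},$$
and the normalized inner products among the $Vd_j$ converge. Applying the same regression argument to $V^{\rm H}$ proves the claim for $d_{t+1}$. ∎

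## Appendix B: Proof of Theorem 1

We first limit the SNR that an adjoint product can supply. We then simulate the receiver from Gaussian observations of $x$, at a small exponential cost in probability. Concentration removes that cost.

### A. Reduction

We may raise the eigenvalues, since the receiver can undo this by attenuation and added noise. Raise them within $[0,b]$ to finitely many values, each occupying a positive limiting fraction. This can be done with an arbitrarily small uniform change in $\gamma$. We may also fix the receiver's private randomness.

Insert dummy products so that the schedule is fixed: $T$ rounds of $K$ forward products and one adjoint product, followed by $K+1$ forward products. The last query is the decoded codeword.

Orthonormalize each query against the earlier vectors on its side, using any new direction if the query is redundant. After $k$ products, the receiver has orthonormal families $q_1,\dots,q_k$ and $u_1,\dots,u_k$ with $Vq_j=u_j$. The *history* consists of these families and $y$.

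Fix a codeword $x$ and put $z=Vx$. In this appendix, define
$$a_k=\frac{q_k^{\rm H}x}{\sqrt N}=\frac{u_k^{\rm H}z}{\sqrt N},\qquad v_0=\frac{\|x\|^2}N,\qquad v_k=v_{k-1}-|a_k|^2.$$
Fix $0<\delta\le1/(2b)$, and let $k^*$ be the first $k$ with $v_k<\delta$. Correct decoding guarantees that $k^*$ exists.

While $v_k>0$, put $\Delta_k=1/v_k-1/v_{k-1}$ and
$$s_k=\frac1{v_0}+\sum_{j\le k,\ \rm forward}\Delta_j,\qquad r_k=\sum_{j\le k,\ \rm adjoint}\Delta_j.$$
Thus $1/v_k=s_k+r_k$.

Given $x$ and the history, the law of $V$ is Haar measure conditioned on $Vq_j=u_j$ and weighted by $\exp(-\|y-\Lambda^{1/2}Vx\|^2)$. Adaptivity does not affect this, because each query is a function of the preceding history.

### B. The SNR of an Adjoint Product

**Lemma 4.** With probability $1-o(1)$, uniformly in $x$ and the receiver, every adjoint step $k\le k^*$ satisfies
$$v_k\ge\delta/2,\qquad r_k\le\gamma(1/s_k)+o(1).$$

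*Proof.* Let $H_\ell$ be the eigenspaces of $\Lambda$, with eigenvalues $\lambda_\ell$, dimensions $N_\ell$ and projections $\Pi_\ell$. Let $\mathcal L_k$ be the span of all vectors $\Pi_\ell y$ and $\Pi_\ell u_j$ with $j\le k$. Its dimension is bounded. Let $e_k$ be the component of $z$ orthogonal to $\mathcal L_k$. We claim that
$$\frac{\|\Pi_\ell e_k\|^2}{N_\ell}=\frac1{\lambda_\ell+s_k}+o(1)\tag{14}$$
for $k<k^*$, and for $k=k^*$ if that step is adjoint.

For $k=0$, the vector $z$ is uniform on a sphere and independent of $n$. Regressing $\Pi_\ell z$ on $\Pi_\ell y$ gives (14).

Consider an adjoint step. The conditional law of $V$ is invariant under left multiplication by unitaries that preserve each $H_\ell$ and fix $\mathcal L_{k-1}$ pointwise. Hence $\Pi_\ell e_{k-1}$ has a uniform direction in the part of $H_\ell$ orthogonal to $\mathcal L_{k-1}$. The query adds at most one direction to each eigenspace, and this direction is determined by the history. The squared residual therefore falls by $O(1)$ in probability. Since $s_k=s_{k-1}$, (14) persists.

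Consider a forward step $k<k^*$, and condition on $z$ as well. Let $z_\perp$ be the component of $z$ orthogonal to the earlier $u_j$. Then
$$\sqrt N\,u_k=\frac{\bar a_k}{v_{k-1}}z_\perp+\sqrt{\frac{v_k}{v_{k-1}}}\,\sqrt N f,$$
where $f$ is a uniform unit vector orthogonal to $z$ and the earlier $u_j$. Modulo $\mathcal L_{k-1}$, we may replace $z_\perp$ by $e_{k-1}$.

The vector $\sqrt N\,\Pi_\ell f$ has squared norm $N_\ell+o(N)$. Its projection onto the span of $\mathcal L_{k-1}$ and $\Pi_\ell e_{k-1}$ is $O(1)$. Its coefficient is at least $\sqrt{\delta/B}$. One-dimensional regression therefore increases the reciprocal of the left side of (14) by
$$\frac{|a_k|^2}{v_{k-1}v_k}+o(1)=\Delta_k+o(1).$$
This proves the claim.

Since all $u_j$ lie in $\mathcal L_k$, (14) gives $v_k\ge{\rm E}(\lambda+s_k)^{-1}-o(1)$. At an adjoint step, $s_k\le1/v_{k-1}\le1/\delta$, so this expectation is at least $2\delta/3$. Taking reciprocals and using (4) proves the lemma. ∎

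### C. Simulation from Gaussian Observations

Fix an accuracy $\zeta$ much smaller than $\delta$. Constants $c$ below may depend on $\delta,T,K,B,b$, but not on $\zeta$ or $N$.

Discard the codewords whose error probability exceeds the square root of the average error probability. This removes a vanishing fraction. For each remaining codeword, with probability at least $1/2$:

- decoding is correct;
- $\|y\|^2\le cN$;
- the bounds of Lemma 4 hold with error at most $\zeta$.

Partition the possible data $(k^*,v_0,a_1,\dots,a_{k^*})$ into cells that fix $k^*$ and determine the other entries to within $\zeta$. The number of cells is independent of $N$. For each codeword, choose a cell in which the above event has probability bounded below independently of $N$.

Keep the codewords assigned to the most popular cell. They form a constant fraction of the code. For several spectra, use the most popular tuple of cells.

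Choose one outcome of the above event in this cell, and mark its data with hats. If $k^*=0$, the zero vector estimates every retained codeword with squared error below $N\delta$, and no simulation is needed.

**Lemma 5.** There is a simulator that observes only one independent vector $\hat\Delta_k^{1/2}x+Z_k$ at each adjoint step $k\le k^*$, and has the following property. For every retained $x$ and all large $N$, its history lies in the chosen cell with probability at least $e^{-c\zeta N}$. The answer at step $k^*$ is omitted if that step is forward.

*Proof.* Use Lebesgue measure for $y$, and uniform measure on the available unit sphere for each answer. Given $x$, the true history up to step $k$ has density
$$\mathcal Z_k=\pi^{-N}{\rm E}_f\exp\Big(-\Big\|y-\sqrt N\Lambda^{1/2}\Big(\sum_{j\le k}a_ju_j+\sqrt{v_k}\,f\Big)\Big\|^2\Big),$$
where $f$ is a uniform unit vector orthogonal to $u_1,\dots,u_k$. When $\|y\|^2\le cN$, the function $\log\mathcal Z_k$ is $cN$-Lipschitz in $(a_1,\dots,a_k,\sqrt{v_k})$. The true transition density at step $k$ is $\mathcal Z_k/\mathcal Z_{k-1}$.

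The simulator draws $y$ from $\mathcal Z_0$, evaluated at the hatted data. At a forward step it draws $u_k$ from $\mathcal Z_k/\mathcal Z_{k-1}$, also evaluated at the hatted data. This is a probability density, since averaging $\mathcal Z_k$ over $u_k$ gives $\mathcal Z_{k-1}$. Within the cell, each of these densities is within a factor $e^{c\zeta N}$ of the true one.

At an adjoint step, $\mathcal Z_{k-1}$ is the average of $\mathcal Z_k$ over the overlap $a_k=\sqrt{v_{k-1}}\,\omega$. Here $\omega$ has density
$$\frac{N-k}{\pi}(1-|\omega|^2)^{N-k-1}$$
on the unit disc. Restrict this average to a $\zeta$-neighborhood of the actual overlap. The Lipschitz bound gives, within the cell,
$$\mathcal Z_k/\mathcal Z_{k-1}\le e^{c\zeta N}\theta^N,\qquad \theta=\hat v_{k-1}/\hat v_k.\tag{15}$$

For this step, put $\chi=\overline{\hat a_k}/\sqrt{\hat v_{k-1}\hat v_k}$, so that $|\chi|^2=\hat\Delta_k$. The simulator rotates the phase of its observation to obtain $\chi x+Z$. It projects this vector orthogonally to the earlier $q_j$ and normalizes it to obtain $q_k$. With $d=N-k+1$, this answer has density
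$$\frac2{\Gamma(d)}\int_0^\infty t^{2d-1}\exp\big(-t^2+2t\sqrt N\,{\rm Re}(\chi a_k)-N|\chi|^2v_{k-1}\big)\,dt.$$
Restrict the integral to a unit interval at $t=\sqrt{N\theta}$. By Stirling's formula, the logarithm of the density divided by $N$ is at least
$$\log\theta+1-\theta+|\hat a_k|^2/\hat v_k-c\zeta=\log\theta-c\zeta.$$

Together with (15), this bounds every true transition density by $e^{c\zeta N}$ times the simulated one. Multiply these bounds and integrate over the histories in the cell with $\|y\|^2\le cN$. ∎

### D. From Small Probability to MMSE

**Lemma 6.** Let $x$ be uniform on a finite code with $\|x\|^2\le BN$. Let $0\le r\le b+1$ and $0<\tau,\vartheta\le1$. Suppose that a randomized function $\hat x$ of $Y=\sqrt r\,x+Z$ satisfies
$$\Pr\{\|x-\hat x\|^2\le Nv\mid x\}\ge e^{-\vartheta N}\quad\text{for every }x.$$
Then $m(r+\tau)\le v+c\sqrt\vartheta/\tau$ for all large $N$.

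*Proof.* Let $Y'=\sqrt\tau\,x+Z'$ be a further observation, and put $\ell=\log[P(Y'|x)/P(Y'|Y)]$. The I-MMSE identity gives ${\rm E}\ell\ge N\tau m(r+\tau)$.

Given $x$, the variable $\ell$ is a difference of two log-sum-exponentials of affine functions of $(Z,Z')$. It is $c\sqrt N$-Lipschitz in this pair. Jensen's inequality also gives ${\rm E}\{\ell\mid x\}\le4BN$.

Let $Q$ be the density of $\mathcal{CN}(\sqrt\tau\,\hat x,I)$. Write $\ell=\ell_1+\ell_2$, where
$$\ell_1=\tau\|x-\hat x\|^2+2\sqrt\tau\,{\rm Re}\,Z'^{\rm H}(x-\hat x),\qquad \ell_2=\log\frac{Q(Y')}{P(Y'|Y)}.$$
For every $x$, we have $\ell_1\le N\tau v$ with probability at least $e^{-\vartheta N}/2$.

Moreover ${\rm E}e^{\ell_2}\le1$. Hence $\Pr\{\ell_2>2\vartheta N\mid x\}\le e^{-\vartheta N}/4$, except for a fraction at most $4e^{-\vartheta N}$ of the codewords.

For every other codeword, $\ell\le N(\tau v+2\vartheta)$ with probability at least $e^{-\vartheta N}/4$. Gaussian concentration then gives ${\rm E}\{\ell\mid x\}\le N(\tau v+c\sqrt\vartheta)$. Averaging over $x$ proves the lemma. ∎

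### E. Completion of the Proof

Let $t^*\le T$ be the number of adjoint steps up to $k^*$.

For $t<t^*$, let $k$ be the $(t+1)$th adjoint step and put $p_t=1/\hat s_k$. For $t\ge t^*$, put $p_t=0$. These numbers are nonincreasing and at most $B$. By Lemma 4, the total SNR of the simulator's first $t$ observations, denoted $r^{(t)}$, is at most $\rho_t+\zeta$.

For $t<t^*$, form the estimate $\sqrt N\sum_{j<k}\hat a_jq_j$. It uses only the first $t$ observations. By sufficiency, it is a randomized function of a single Gaussian observation at SNR $r^{(t)}$. On the chosen cell, its squared error per symbol is at most
$$\hat v_{k-1}+c\zeta=\frac{p_t}{1+p_tr^{(t)}}+c\zeta.$$
For $t\ge t^*$, use all $k^*$ terms. This estimate needs SNR $r^{(t^*)}\le\rho_t+\zeta$ and has squared error per symbol at most $\delta+c\zeta$ on the cell.

Apply Lemmas 5 and 6, and then (5). For $\rho\ge\rho_t+\zeta+\tau$, we obtain
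$$m(\rho)\le\frac{p_t}{1+p_t\rho}+\delta+B^2\tau+\frac{c\sqrt\zeta}{\tau}.$$
Choose the spectral approximation, $\delta$ and $\tau$ first. Then choose $\zeta$, and finally take $N$ large. This proves the second inequality in (9).

Each retained codeword is decoded with vanishing error probability. Given $V$, the channel (3) is a degraded version of $\sqrt b\,x+Z$. Fano's inequality and the I-MMSE identity therefore give $R\le\int_0^bm+o(1)$, which is the first inequality. ∎
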